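# How Small Can the Trial Be? Sharp Rates for Conformal Counterfactual Inference in Low-Order Models under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial gives valid prediction intervals for counterfactual outcomes, but they are wide when the trial is too small to fit the outcome model. Guarantees that confounded observational data shorten them usually assume that the confounding bias is small or simple. We show that in a broad class of models no such assumption is needed.

Suppose that both samples come from one population and that the propensity score is bounded below. Let the outcome be a function of $d$ covariates with interactions of order at most $k$, plus independent, smooth, symmetric log-concave noise. Let the covariates be independent, with features of bounded kurtosis, or form a weakly dependent binary Markov field. The function may have order $d^k$ nonzero coefficients, and the confounding is otherwise arbitrary. Then $O(d^k)$ observational records and only $O(\log d)$ interventional samples give intervals within any fixed tolerance of the oracle width. Coverage holds in finite samples even if the model is wrong.

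For uniform binary covariates and a signal of bounded $L_2$ norm, the minimax excess width with $n$ observational and $m$ interventional samples is of order
$$\min\Big\{1,\ \frac{d^k}{m},\ \frac1{\log(e+n/d^k)}+\sqrt{\frac{\log(e+d/\sqrt m)}{m}}+m^{-1/(k+1)}\Big\}.$$
For linear models, a polylogarithmic trial also suffices under every known log-concave covariate law, given quasi-polynomially many observational records.

## 1 Introduction

Decisions about individuals call for intervals around their potential outcomes. Lei and Candès [1] obtained such intervals by weighted conformal prediction, assuming that every confounder is observed. Chen, Guo, Ton and Liu [2] dropped this assumption by adding a small interventional sample. That sample gives valid intervals by itself, so the observational data serve to make the intervals shorter. The main theorem of [2] compares widths in a Gaussian linear model. It needs more interventional samples than features, and its bound deteriorates as the observational and interventional coefficients move apart.

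This leaves the basic question open. *If the hidden confounding is unrestricted, how large must the trial be to give intervals of nearly oracle width?* One might expect no saving in the worst case, since the bias appears to have as many free parameters as the outcome model.

We show that the saving can be exponential. The argument rests on two facts.

First, a confounder chooses which units are treated but cannot change their potential outcomes. Under positivity, the observational data therefore locate the true regression function, to within a constant multiple of the noise level, at all but a tiny fraction of covariate values.

Second, under our conditions on the covariates, a low-order function that depends diffusely on many of them takes large values with non-negligible probability. A low-order function that is almost always bounded must therefore be close to a function of a few covariates.

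So the error of a suitable observational fit is essentially a function of a few unknown covariates, even though the outcome model is dense. The trial only has to find those covariates and fit that function.

Our results assume a shared population, positivity and an additive noise model (A1 and A2 below).

1. For interaction models of any fixed order $k$, with independent or weakly dependent covariates (A3), a trial of size $O(\log d)$ attains the oracle width within any fixed tolerance (Theorem 1).
2. For uniform binary covariates and a signal of bounded norm, we determine the minimax excess width up to constants (Theorem 2). The trial alone needs order $d^k$ samples, and no amount of observational data reduces the trial below order $\log d$.
3. For linear models with any known log-concave covariate law, a trial of size $O(\log^2 d)$ suffices, given quasi-polynomially many observational records (Theorem 3).

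The cost is that the observational sample must grow exponentially in the inverse tolerance. Theorem 2 shows that this cannot be avoided.

Section 2 gives the setting. Section 3 presents the method and the main theorems. Section 4 gives a polynomial-time variant for uniform binary covariates, and Section 5 treats individual treatment effects. Section 6 discusses related work and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem setting

A unit has covariates $X=(X_1,\dots,X_d)$, a treatment $T\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$. We focus on $Y(1)$ until Section 5. We observe two independent samples from the same population:

- $n$ observational records $(x_i,t_i,y_i)$, which are i.i.d. copies of $(X,T,Y(T))$;
- $m$ interventional samples $(x_i',y_i')$, which are i.i.d. copies of $(X,Y(1))$.

The treatment may depend on the potential outcomes through hidden variables. We want a set $\hat C(X)$ of small Lebesgue measure $|\hat C(X)|$ such that, for a new unit,
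$$\mathbb P\big(Y(1)\in\hat C(X)\big)\ge1-\alpha. \tag{1}$$

Let $\mathcal F$ be a linear space of functions of $x$ that contains the constants, and let $D=\dim\mathcal F$. For $J\subset[d]$, let $\mathcal F_J$ consist of the members of $\mathcal F$ that depend only on the covariates in $J$. Norms $\|\cdot\|_s$ are taken under the law of $X$, and $\operatorname{dist}$ denotes $L_2$ distance.

### 2.2 Background: Conformal Prediction

Take a predictor $\hat\mu$ and $m_2$ interventional samples that were not used to fit it. Let $\hat q$ be the $\lceil(1-\alpha)(m_2+1)\rceil$-th smallest absolute residual, or $+\infty$ if this rank exceeds $m_2$. The split conformal interval
$$\hat C(x)=[\hat\mu(x)-\hat q,\ \hat\mu(x)+\hat q] \tag{2}$$
satisfies (1) conditionally on $\hat\mu$, for every distribution [3].

## 3 Conformal Prediction of Counterfactuals: Pilot, Correct, Calibrate

**The naive methods.** Fitting $\hat\mu$ on the trial alone takes order $D$ samples. One could instead fit least squares on the observational data and correct the fit with the trial, but the least squares bias need not be simple.

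For example, let $X$ be uniform on $\{\pm1\}^d$ with $d$ odd, let $Y(1)$ be pure Gaussian noise, and fix $u\in\{\pm1\}^d$. Treat a unit exactly when $Y(1)\langle u,X\rangle>0$. The propensity score is $1/2$, yet the limiting least squares bias is a multiple of $u$ whose norm is of order one.

**The pilot.** We use a fit whose residuals are small in every sizeable subgroup defined by $\mathcal F$. Put $\lambda=(D/n)^{1/4}$ and $I_h=\{i:t_i=1,\ h(x_i)>0\}$. Define
$$Q(f)=\max_{h\in\mathcal F:\ |I_h|\ge\lambda n}\ \operatorname*{median}_{i\in I_h}|y_i-f(x_i)|. \tag{3}$$
This function is nonnegative and piecewise linear, so it has a minimizer $\tilde f\in\mathcal F$. If no subgroup qualifies, set $\tilde f=0$.

**The correction.** Let
$$\Lambda=\log(e+d/\sqrt m),\qquad p_*=\min\{\sqrt{m/\Lambda},\ m^{1/(k+1)}\},\qquad p=\min\{d,\lceil p_*\rceil\},$$
where $k$ is the interaction order of the model. The candidate corrections are $\mathcal G=\bigcup_{|J|=p}\mathcal F_J$. Using $m_1=\lfloor m/2\rfloor$ interventional samples, we compare two candidates by
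$$\hat U(g,g')=\frac1{m_1}\sum_{i\le m_1}\operatorname{sgn}\big(y_i'-\tilde f(x_i')-g(x_i')\big)\operatorname{sgn}\big(g'(x_i')-g(x_i')\big). \tag{4}$$

> **Algorithm 1.**
> 1. Compute the pilot $\tilde f$ from the observational data by minimizing (3).
> 2. Choose $\hat g\in\mathcal G$ to minimize $\max_{g'\in\mathcal G}\hat U(g,g')$, and set $\hat\mu=\tilde f+\hat g$.
> 3. Output the interval (2), calibrated on the other $m_2=m-m_1$ interventional samples.

The algorithm does not need to know the covariate law, the noise law or the propensity score. It estimates no density ratio.

### 3.1 Case Study: Low-Order Interaction Models

Let $\mathcal H_j$ be a space of functions of $x_j$ that contains the constants and has dimension at most $q$. Let $\mathcal F$ be the span of the products $\prod_{j\in S}h_j(x_j)$ with $h_j\in\mathcal H_j$ and $|S|\le k$. Thus $D=O(d^k)$. The case $k=1$ gives linear and additive models, and $k=2$ adds all pairwise interactions. We assume the following.

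**A1 (Additive noise).** $Y(1)=\mu(X)+\xi$, where $\mu\in\mathcal F$ and $\xi$ is independent of $X$. The density of $\xi$ is $\phi=e^{-V}$, where $V$ is even and twice continuously differentiable with $0<V''\le L$.

**A2 (Positivity).** $\mathbb P(T=1\mid X)\ge\eta$ for some $\eta\in(0,1/2]$.

**A3 (Covariates).** One of the following holds.

- **(I)** The covariates are independent, and $\|h\|_4\le B_0\|h\|_2<\infty$ for all $j$ and all $h\in\mathcal H_j$.
- **(M)** $X\in\{\pm1\}^d$ is a Markov random field on a graph of chromatic number at most $\chi$, and $\mathcal H_j=\operatorname{span}\{1,x_j\}$. Moreover $\mathbb P(X_j=1\mid X_{-j})\in[\beta,1-\beta]$ for some $\beta>0$, and every function $f$ satisfies $\operatorname{Var}f\le C_P\sum_j\mathbb E\operatorname{Var}(f\mid X_{-j})$.

We comment on each in turn.

- A1 includes Gaussian and logistic noise. It places no sparsity or size restriction on $\mu$.
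- A2 is the only restriction on treatment assignment, so $T$ may depend on $\xi$ in any other respect. It implies that the conditional outcome densities satisfy $\eta\,p^O(y\mid x,T=1)\le p^I(y\mid x)$. If both are Gaussian with a common variance, as in the case study of [2], this inequality forces their means to agree. We therefore model only the interventional law.
- A3(M) includes Ising models with bounded degree and bounded parameters under Dobrushin's condition [4].

Throughout, $c,C,m_0,d_0$ denote positive constants that depend only on $k,\alpha,\phi,\eta,q$ and the constants in A3. Let $\Phi$ be the distribution function of $\xi$ and let $z=\Phi^{-1}(1-\alpha/2)$. Even when $\mu$ is known, a set satisfying (1) has expected length at least $2z$; see (B.1). We call $2z$ the oracle width. Let $W=\mathbb E[2\hat q\mid\hat\mu]$, which is at least $2z$, and put
$$\mathcal R=\frac1{\log(e+n/D)}+\sqrt{\frac{\log(e+d/\sqrt m)}m}+m^{-1/(k+1)}.$$

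**Theorem 1.** *Algorithm 1 satisfies (1) whether or not A1–A3 hold. Under A1–A3, for $n\ge1$ and $m\ge m_0$,*
$$\mathbb E\min\{\|\hat\mu-\mu\|_2^2,1\}+\mathbb E\min\{W-2z,1\}\le C\,\mathcal R. \tag{5}$$

The proof, in Appendix A, rests on the following structural fact.

**Proposition 1.** *Under A3 there is a constant $c_0\in(0,1)$ with the following property. Let $g\in\mathcal F$, let $t>0$, and let $p\ge1$ be an integer. If $\mathbb P(|g(X)|>t)\le c_0e^{-16p}$, then*
$$\operatorname{dist}(g,\mathcal F_J)\le Ct/\sqrt p\quad\text{for some } J \text{ with } |J|\le p.$$

None of the three terms in $\mathcal R$ can be improved. Let $\mathcal P$ be the set of laws satisfying A1 and A2 in which $X$ is uniform on $\{\pm1\}^d$ and $\mu$ is a polynomial of degree at most $k$ with $\|\mu\|_2\le1$. Here $D=\sum_{j\le k}\binom dj\asymp d^k$. Define the minimax excess width
$$\mathcal E=\inf_{\hat C}\ \sup_{\mathcal P}\ \mathbb E|\hat C(X)|-2z.$$
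The infimum is over all set-valued procedures, possibly randomized, that satisfy (1) throughout $\mathcal P$.

**Theorem 2.** *For $d\ge d_0$, $m\ge m_0$ and every $n\ge0$,*
$$c\min\{1,\ D/m,\ \mathcal R\}\le\mathcal E\le C\min\{1,\ D/m,\ \mathcal R\}.$$
*The minimax value of $\mathbb E\|\hat\mu-\mu\|_2^2$ over $\mathcal P$ has the same order. The lower bounds hold even if the propensity score is known to equal $1/2$. The upper bound is attained by intervals that satisfy (1) for every distribution.*

The proof is in Appendix B. We note three consequences.

1. **The size of the trial.** Fix a small target excess width $\delta$ and let $d$ grow. Without observational data, the trial needs $m\asymp d^k/\delta$. With $n\ge e^{C/\delta}D$ records, it needs
$$m\asymp\delta^{-2}\log d+\delta^{-(k+1)},$$
and further records do not lower this order. The interaction order no longer affects the dependence on $d$.

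2. **The three terms.** The first term of $\mathcal R$ is the diffuse error that $n$ records cannot detect. The second is the cost of finding the covariates on which the pilot is wrong. The third is the cost of fitting their interactions.

3. **Some structure is necessary.** If $X$ is uniform on $D$ strata and $\mathcal F$ contains all functions of the stratum, the excess width is at least $c\min\{1,D/m\}$ for every $n$ and all large $D$. This is shown at the end of Appendix B.

### 3.2 Case Study: Log-Concave Covariates

For linear models, convexity can replace weak dependence. The next result covers Gaussian covariates with any nonsingular covariance, and the uniform law on any convex body.

**Theorem 3.** *Let $d\ge2$, let $X$ have a log-concave density on $\mathbb R^d$, and let $\mathcal F$ be the space of affine functions. Assume A1, A2, $n\ge1$ and $m\ge m_0$. There is a finite class $\mathcal G$, depending only on the law of $X$ and on $\phi,\eta,n,m$, for which Algorithm 1 satisfies (5) with $\mathcal R$ replaced by*
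$$\frac{\log^2d}{\log(e+n/d)}+\frac{\log d}{\sqrt m}.$$
*The constants do not depend on the law of $X$.*

For a fixed tolerance, $m=O(\log^2d)$ and $n=\exp(O(\log^2d))$ therefore suffice. We do not claim that these powers of the logarithm are optimal. The proof is in Appendix C.

## 4 A Polynomial-Time Algorithm

Minimizing (3) is a nonconvex problem in dimension $D$. With more observational data, a linear program can replace it.

Let $X$ be uniform on $\{\pm1\}^d$ and write $x^S=\prod_{j\in S}x_j$. Fix an integer $1\le p\le d$, and put $\gamma=\eta D^{-p}/2$ and $\tau_1=\mathbb E|\xi|/\eta$. As the pilot, take any $f\in\mathcal F$ for which there are numbers $b_i\in[-\tau_1,\tau_1]$ with
$$\Big|\frac1n\sum_{i\le n}t_i\big(y_i-f(x_i)-b_i\big)x_i^S\Big|\le\gamma\qquad\text{for all }|S|\le2kp. \tag{6}$$
If there is no such $f$, take $f=0$.

**Proposition 2.** *Assume A1, A2, uniform binary covariates, $m\ge m_0$ and $n\ge pD^{4p}$. With this pilot and this $p$, Algorithm 1 satisfies (5) with $\mathcal R$ replaced by*
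$$\frac1p+\frac{p^k+p\log(ed)}m.$$
*For fixed $p$ and $k$, it solves one linear program of polynomial size and performs polynomially many further arithmetic operations.*

The proof is in Appendix C.

## 5 Conformal Inference of Individual Treatment Effects

Run Algorithm 1 in each arm at level $\alpha/2$, with $m$ interventional samples per arm. By the union bound, as in [1, 2], the interval
$$\hat\mu_1(X)-\hat\mu_0(X)\pm(\hat q_1+\hat q_0)$$
covers $Y(1)-Y(0)$ with probability at least $1-\alpha$.

Suppose that A1–A3 hold for both arms. Theorem 1 then bounds by $C\mathcal R$, in the sense of (5), the excess width over the same construction with oracle intervals. It gives the same bound for the squared $L_2$ error of $\hat\mu_1-\hat\mu_0$. Thus a dense conditional average treatment effect of order $k$ can be learned to any fixed accuracy from $O(d^k)$ confounded records and $O(\log d)$ randomized units.

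The constructions in Appendix B have $\mu_0=0$. The estimation lower bound of Theorem 2 therefore applies to the conditional average treatment effect as well.

## 6 Related Work

**Conformal inference under confounding.** Jin, Ren and Candès [5] assume a bound on the strength of confounding. Chen et al. [2] introduced the two-sample problem studied here, and Qchohi et al. [6] use confounded records as auxiliary data alongside a randomized sample. Our concern is the smallest trial that gives oracle width.

**Data fusion.** Correcting an observational fit with a trial goes back at least to Kallus, Puli and Shalit [7], who assume a parametric bias. In transfer learning, Bastani [8] and Li, Cai and Li [9] obtain logarithmic dependence on $d$ by assuming that the discrepancy between source and target is sparse. Here approximate sparsity follows from positivity. It holds for our pilot and fails for least squares.

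**Selection on the outcome.** That observational data constrain the interventional law is the basis of Manski's bounds [10]. Using extreme covariate values to overcome selection is known as identification at infinity [11]. Ma et al. [12] and Verchand et al. [13] study arbitrary missingness with bounded likelihood ratios.

The closest statistical result is in [13]. For linear regression with Gaussian covariates and noise, it gives squared error of order $1/\log(n/d)$, up to iterated logarithms, without any trial. The first term of $\mathcal R$ is the analogue of that rate. For binary covariates under positivity alone, Theorem 2 shows that observational data do not identify the model. Our contribution is to describe the remaining ambiguity and to find the size of the trial that removes it, at every interaction order.

**Tools.** For uniform binary covariates, Proposition 1 is a form of the junta theorem of Dinur, Friedgut, Kindler and O'Donnell [14]. We give a short proof that also covers A3 and has the dependence on $p$ needed for Theorem 2. It combines Markov's polynomial inequality, applied to noise operators as in [15], with a Rademacher tail bound of Montgomery-Smith [16].

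Eskenazis and Ivanisvili [17] learn *bounded* low-degree functions from $O(\log d)$ examples. Our regression function need not be bounded, and the observational data supply a substitute for boundedness. The pilot adapts least median of squares [18], and (4) follows the ideas of regression depth [19] and minimum distance estimation [20]. Theorem 3 uses a Gaussian comparison of Bizeul and Klartag [21].

## 7 Conclusion

In low-order models with positivity and weakly dependent covariates, arbitrarily confounded data reduce the trial needed for a fixed tolerance from order $d^k$ to order $\log d$. The rates are sharp for uniform binary covariates. The model is needed only for efficiency, since coverage comes from the trial.

Two questions remain open. We do not know whether Theorem 3 extends to interactions, or whether $n=O(d)$ records suffice for every log-concave covariate law.

## Appendix A. Proof of Theorem 1

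Coverage follows from Section 2.2. We prove (5) in four steps:

- Step one shows that the error of the pilot is almost always bounded.
- Step two proves Proposition 1.
- Step three analyzes the correction.
- Step four converts estimation error into width.

We use the following standard facts about VC classes [22]. Over a class of events of VC dimension $v\ge1$, the expected largest gap between empirical and true probabilities in $N$ samples is at most $C\sqrt{v/N}$. The positivity sets of a $v$-dimensional function space have VC dimension at most $v$.

Lemma 2(a) in Appendix D gives $\|g\|_2\le B\|g\|_1$ on $\mathcal F$. The Paley–Zygmund inequality then yields
$$\mathbb P\big(|g(X)|\ge\|g\|_2/(2B)\big)\ge1/(4B^2)\qquad(g\in\mathcal F). \tag{A.1}$$

### Step one: the pilot

Choose $\tau$ with $\mathbb P(|\xi|>\tau)\le\eta/4$. We show, using only A1 and A2, that with probability at least $1-C\lambda$,
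$$\mathbb P_X\big(|\tilde f(X)-\mu(X)|>2\tau\big)\le3\lambda/\eta. \tag{A.2}$$

Let $Z$ be the largest gap between empirical and true probabilities over the events
$$\{T=1,\ h(X)>0\}\quad\text{and}\quad\{T=1,\ h(X)>0,\ |\xi|>\tau\},\qquad h\in\mathcal F.$$
Then $\mathbb EZ\le C\sqrt{D/n}=C\lambda^2$. By Markov's inequality, $Z<\lambda/5$ with probability at least $1-C\lambda$. We work on this event.

For every $h\in\mathcal F$,
$$\mathbb P(T=1,\ h>0,\ |\xi|>\tau)\le\tfrac\eta4\,\mathbb P(h>0)\le\tfrac14\,\mathbb P(T=1,\ h>0).$$
If $|I_h|\ge\lambda n$, the number of $i\in I_h$ with $|\xi_i|>\tau$ is therefore at most $|I_h|/4+5nZ/4<|I_h|/2$. So a strict majority of every qualifying subgroup has $|\xi_i|\le\tau$. In particular, $Q(\tilde f)\le Q(\mu)\le\tau$ whenever some subgroup qualifies.

Now take $h=\tilde f-\mu-2\tau\in\mathcal F$. If $I_h$ qualified, a strict majority of it would have $|y_i-\tilde f(x_i)|>\tau$, contradicting $Q(\tilde f)\le\tau$. Hence $|I_h|<\lambda n$, and $\eta\,\mathbb P_X(h>0)\le\lambda+Z\le6\lambda/5$. The same argument applies to $h=\mu-\tilde f-2\tau$. This proves (A.2).

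### Step two: proof of Proposition 1

We may assume $p<d$. Put $c_0=1/(5B^2)$ and $\rho=c_0e^{-16p}$. Since $\rho<1/(4B^2)$, (A.1) gives $\|g\|_2\le2Bt$. For $\Psi(u)=(|u|-t)_+$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Psi(g(X))\le\|g\|_2\sqrt\rho<te^{-8p}.$$

In the notation of Lemma 1, let $b_j=\kappa\|\Delta_jg\|_1$. That lemma shows that independent uniform signs $\sigma_j$ satisfy
$$t\,\mathbb P\Big(\sum_j\sigma_jb_j\ge2t\Big)\le\mathbb E\Psi\Big(\sum_j\sigma_jb_j\Big)<te^{-8p}.$$

Let $J$ index the $p$ largest $b_j$, and let $s^2=\sum_{j\notin J}b_j^2$. By Lemma 3, the last display forces $\sqrt p\,s/6<2t$. Lemma 2(b) now gives
$$\operatorname{dist}(g,\mathcal F_J)\le\frac{Bs}\kappa\le\frac{12Bt}{\kappa\sqrt p}.\qquad\square$$

### Step three: the correction

Condition on the observational data and put $g^*=\mu-\tilde f$. Let $\mathcal G\subset\mathcal F$ be any union of $N$ affine subspaces of dimension at most $r$. We show, using only A1 and (A.1), that
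$$\mathbb E\min\{\|\hat g-g^*\|_2^2,1\}\le C\Big(\operatorname{dist}(g^*,\mathcal G)^2+\frac{r+1+\log N}m\Big). \tag{A.3}$$

Let $\psi=2\Phi-1$. This function is odd, increasing and Lipschitz with constant $L_0=2\phi(0)$. The mean of (4) is
$$U(g,g')=\mathbb E\big[\psi(g^*-g)\operatorname{sgn}(g'-g)\big].$$

Put $Z'=\sup_{g,g'\in\mathcal G}|\hat U-U|$. On a fixed pair of subspaces, the summand in (4) is a signed sum of four indicators. Each indicates an intersection of two positivity sets, and so ranges over a class of VC dimension at most $C(r+1)$. The expected supremum over that pair is thus at most $C\sqrt{(r+1)/m}$. The bounded differences inequality and a union bound over the $N^2$ pairs give
$$\mathbb EZ'^2\le C(r+1+\log N)/m.$$

Let $g_0\in\mathcal G$ be closest to $g^*$, at distance $\epsilon$. Since $\psi$ is Lipschitz,
$$\sup_{g'}U(g_0,g')\le L_0\epsilon,\qquad U(\hat g,g_0)\ge\mathbb E_X\psi(|g_0-\hat g|)-L_0\epsilon.$$
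The definition of $\hat g$ gives $U(\hat g,g_0)\le\sup_{g'}U(g_0,g')+2Z'$. Therefore
$$\mathbb E_X\psi(|g_0-\hat g|)\le2L_0\epsilon+2Z'.$$
By (A.1), the left side is at least $c\min\{\|g_0-\hat g\|_2,1\}$. The triangle inequality now gives (A.3).

### Step four: calibration

Let $\theta=\|\hat\mu-\mu\|_2$. We show that under A1,
$$W\le2z+C(\theta^2+1/m)\qquad\text{if }\theta\le2\text{ and }m\ge m_0. \tag{A.4}$$

Let $F$ be the distribution function of $|Y(1)-\hat\mu(X)|$ given $\hat\mu$, and let $F_0$ be that of $|\xi|$. Since $V'^2\le2L(V-V(0))$, the constant $K=\sup|\phi'|$ is finite. The map $a\mapsto\mathbb P(|\xi+a|\le s)$ is even, and its second derivative is bounded by $2K$. Hence $F\ge F_0-K\theta^2$. Also, $F^{-1}(u)\le C(1-u)^{-1/2}$ by Chebyshev's inequality.

Writing $v=u-(1-\alpha)$, we obtain for all $u\in(0,1)$
$$F^{-1}(u)\le z+\frac v{2\phi(z)}+C\theta^2+\frac{Cv^2}{\sqrt{1-u}}. \tag{A.5}$$
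Indeed, if $u\le1-\alpha/2$ and $K\theta^2\le\alpha/4$, this follows from $F^{-1}(u)\le F_0^{-1}(u+K\theta^2)$ and Taylor's theorem on $[0,1-\alpha/4]$. Otherwise $v>\alpha/2$ or $K\theta^2>\alpha/4$, and it follows from the Chebyshev bound once $C$ is large.

Now $\hat q$ has the law of $F^{-1}(u)$ with $u\sim\mathrm{Beta}(j,m_2+1-j)$ and $j=\lceil(1-\alpha)(m_2+1)\rceil$. For this law,
$$0\le\mathbb Ev\le\frac1{m_2+1},\qquad\mathbb Ev^4\le\frac C{m^2},\qquad\mathbb E\frac1{1-u}=\frac{m_2}{m_2-j}\le C.$$
Taking expectations in (A.5) and applying Cauchy–Schwarz to the last term proves (A.4).

### Combining the steps

The bound (5) is trivial if $p_*<1$ or if $n/D$ is below any fixed constant. Assume neither is the case.

On the event (A.2), apply Proposition 1 to $g^*$ with $t=2\tau$ and with the integer
$$\min\Big\{p,\ \Big\lfloor\tfrac1{16}\log\frac{c_0\eta}{3\lambda}\Big\rfloor\Big\}$$
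in place of $p$. This gives
$$\operatorname{dist}(g^*,\mathcal G)^2\le C\Big(\frac1{p_*}+\frac1{\log(e+n/D)}\Big).$$
Here we used that $p\ge p_*$ unless $p=d$, in which case the distance is zero. The event (A.2) fails with probability at most $C\lambda\le C/\log(e+n/D)$.

In (A.3) we have $r\le Cp^k$ and $\log N\le p\log(ed/p)$. Since $p\le2p_*$ and $\log(ed/p)\le2\Lambda+\sqrt m/p$,
$$\frac{p^k}m\le\frac{2^k}{p_*},\qquad\frac{p\log(ed/p)}m\le\frac{4p_*\Lambda}m+\frac1{\sqrt m}\le\frac5{p_*}.$$
As $1/p_*\le\mathcal R$, the first term of (5) is at most $C\mathcal R$. By (A.4), $\min\{W-2z,1\}\le C(\min\{\theta^2,1\}+1/m)$, which bounds the second term. $\square$

## Appendix B. Proof of Theorem 2

### Upper bound

Before calibrating, project $\hat\mu$ onto the unit ball of $\mathcal F$. This does not increase the error and ensures $\theta\le2$, so the excess width is at most $C$ by (A.4). Theorem 1 then gives $\mathbb E\theta^2\le C\mathcal R$. Taking instead $\tilde f=0$ and $\mathcal G=\mathcal F$ gives $\mathbb E\theta^2\le CD/m$ by (A.3). Use whichever procedure has the smaller bound, and apply (A.4).

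### Lower bound, step one: a short valid set locates $\mu$

Write $I_u=[u-z,u+z]$. For every measurable $A\subset\mathbb R$,
$$|A|-2z-\frac{\mathbb P(u+\xi\in A)-(1-\alpha)}{\phi(z)}=\int_{A\triangle I_u}\Big|1-\frac{\phi(y-u)}{\phi(z)}\Big|\,dy. \tag{B.1}$$
Because $\phi$ decreases on $(0,\infty)$ and $\phi'(z)<0$, the integrand is at least $c\min\{\big||y-u|-z\big|,1\}$.

Let $s=\min\{|A\triangle I_u|,1\}$. The points within $s/8$ of an endpoint of $I_u$ have total measure at most $s/2$. The integral in (B.1) is therefore at least $cs^2$.

For set-valued maps $A,A'$, define the pseudometric
$$\varrho(A,A')=\big\|\min\{|A(X)\triangle A'(X)|,1\}\big\|_2.$$
Averaging (B.1) shows that every procedure satisfying (1) has
$$\mathbb E|\hat C(X)|-2z\ge c\,\mathbb E\varrho(\hat C,I_\mu)^2. \tag{B.2}$$
Moreover $|I_u\triangle I_{u'}|=2\min\{|u-u'|,2z\}$. By (A.1), all $\mu,\mu'$ in the unit ball of $\mathcal F$ satisfy
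$$\varrho(I_\mu,I_{\mu'})\ge c\|\mu-\mu'\|_2. \tag{B.3}$$

### Lower bound, step two: a confounder that hides $\mu$

Let $a=\Phi^{-1}(3/4)$ and $w(y)=\phi(|y|+a)$. Then $\int w=1/2$, and $w(y)\le\phi(y-u)$ whenever $|u|\le a$. Let $Y(0)$ be an independent copy of $\xi$, and assign treatment by
$$\mathbb P\big(T=1\mid X=x,\ Y(1)=y\big)=\begin{cases}w(y)/\phi(y-\mu(x))&\text{if }|\mu(x)|\le a,\\ 1/2&\text{otherwise.}\end{cases}$$
The propensity score is $1/2$ everywhere. Where $|\mu(x)|\le a$, the conditional law of an observational record is the same as under $\mu=0$. At any other $x$, its Kullback–Leibler divergence from that law is
$$\frac12\int\phi(y-\mu(x))\log\frac{\phi(y-\mu(x))}{2w(y)}\,dy\le\frac L4\,\mathbb E\big(|\mu(x)+\xi|+a\big)^2\le C\mu(x)^2.$$
One interventional sample has divergence at most $L\|\mu\|_2^2/2$ from its law under $\mu=0$.

Let $\Pi$ be a finitely supported prior on members of $\mathcal F$ of norm $\epsilon\le1$. Suppose that every ball of radius $\epsilon/2$ around a support point has mass at most $e^{-H}$, where $H\ge3$. We claim that, for a small constant $c_1$,
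$$m\epsilon^2+n\,\mathbb E_\Pi\mathbb E_X\big[\mu^2\mathbf 1\{|\mu|>a\}\big]\le c_1H\quad\Longrightarrow\quad\mathcal E\ge c\epsilon^2. \tag{B.4}$$

By the divergence bounds, the condition makes the mutual information between $\mu$ and the data at most $H/4$. By (B.3), there is $c_2>0$ such that, for any fixed map $A$, the support points with $\varrho(A,I_\mu)\le c_2\epsilon$ form a set of diameter at most $\epsilon/2$. This set has mass at most $e^{-H}$. Fano's inequality gives
$$\mathbb P\big(\varrho(\hat C,I_\mu)\le c_2\epsilon\big)\le\frac{H/4+\log2}H\le\frac12.$$
Together with (B.2), this proves (B.4). Applying the same inequality to $\hat C=I_{\hat\mu}$ gives the bound for estimation, because $\varrho(I_{\hat\mu},I_\mu)\le2\|\hat\mu-\mu\|_2$.

### Lower bound, step three: three priors

Below, the $\sigma_S$ are independent uniform signs, and the constant $c$ in each choice of $\epsilon$ is small.

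*A diffuse polynomial.* Let $\mu=\epsilon D^{-1/2}\sum_{|S|\le k}\sigma_Sx^S$. Two such functions within distance $\epsilon/2$ differ in at most $D/16$ signs, so Hoeffding's inequality allows $H=D/4$. For each $x$, we have $\mathbb E_\Pi\mu(x)^4\le3\epsilon^4$ and $\Pi(|\mu(x)|>a)\le2e^{-a^2/(2\epsilon^2)}$. Hence
$$\mathbb E_\Pi\big[\mu(x)^2\mathbf 1\{|\mu(x)|>a\}\big]\le3\epsilon^2e^{-a^2/(4\epsilon^2)}.$$
The condition in (B.4) therefore holds with
$$\epsilon^2=c\min\{D/m,\ 1/\log(e+n/D)\}.$$

*Interactions among a few covariates.* Let $p=\min\{d,\lceil m^{1/(k+1)}\rceil\}$ and $D_p=\sum_{j\le k}\binom pj$. Take
$$\mu=\epsilon D_p^{-1/2}\sum_{S\subset[p],\ |S|\le k}\sigma_Sx^S,\qquad\epsilon^2=c\min\{1/p,\ D_p/m\}.$$
A union bound over $\{\pm1\}^p$ gives $\Pi(\|\mu\|_\infty>a)\le2^{p+1}e^{-a^2/(2\epsilon^2)}\le1/2$. Condition the prior on $\|\mu\|_\infty\le a$. The observational term in (B.4) then vanishes, and we may take $H=D_p/4-\log2$. Since $d\ge d_0$ and $m\ge m_0$, we have $H\ge\max\{3,D_p/8\}$. Thus
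$$\mathcal E\ge c\min\{D/m,\ m^{-1/(k+1)}\}.$$

*An unknown set of covariates.* Let $C_0$ be a large constant. If $d<C_0\sqrt m$, then $\sqrt{\Lambda/m}\le Cm^{-1/(k+1)}$, and the previous prior already covers this term.

Otherwise let $p=\lceil\sqrt{m/\Lambda}\rceil\le2\sqrt m$, so that $d/p\ge8$ and $\log(d/p)\ge\Lambda/2$. Take
$$\mu=\epsilon p^{-1/2}\sum_{j\in J}x_j,\qquad\epsilon^2=c/p,$$
where $J$ is a uniform subset of $[d]$ of size $p$. Then $\|\mu\|_\infty\le a$. Two such functions within distance $\epsilon/2$ share at least $7p/8$ covariates. A ball therefore has mass at most $2^p(p/d)^{7p/8}\le(p/d)^{p/2}$, and we may take $H=p\Lambda/4\ge3$. Since $m\epsilon^2\le cp\Lambda$, (B.4) gives
$$\mathcal E\ge c\min\{1,\sqrt{\Lambda/m}\}.$$

The largest of these bounds is at least $c\min\{1,D/m,\mathcal R\}$. $\square$

**The example with $D$ strata.** Take $\mu(x)=\epsilon\sigma_x$ with $\epsilon^2=c\min\{1,D/m\}$. These functions are bounded by $a$. So (B.3) holds for them directly, the observational term vanishes, and (B.4) applies with $H=D/4$.

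## Appendix C. Proofs of Theorem 3 and Proposition 2

### Proof of Theorem 3

We use the following result of Bizeul and Klartag [21, Theorem 1.5 and Corollary 1.6]. Let $X$ be isotropic and log-concave in $\mathbb R^d$, and let $G$ be standard Gaussian. Then every seminorm satisfies
$$\mathbb E\|G\|\le\Gamma\,\mathbb E\|X\|,\qquad\Gamma=C\log d, \tag{C.1}$$
where $C$ is universal. We may take $\Gamma\ge1$.

After an affine change of variables, $X$ is isotropic. An affine function of $X$ is log-concave or constant, so (A.1) holds with a universal $B$. Steps one, three and four of Appendix A therefore apply.

Let $\rho=3\lambda/\eta$ and
$$\mathcal K=\{g\in\mathcal F:\ \mathbb P(|g(X)|>2\tau)\le\rho\}.$$
By (A.2), $g^*\in\mathcal K$ with probability at least $1-C\lambda$. For a large constant $C_2$, set
$$\epsilon^2=C_2\Big(\frac{\Gamma^2}{\log(e+n/D)}+\frac\Gamma{\sqrt m}\Big).$$
The theorem is trivial if $\epsilon\ge1$. Otherwise $n/D$ is large. Then $\rho<1/(4B^2)$, and $N_0=\lfloor\rho^{-1/2}\rfloor$ satisfies $\log N_0\ge\frac1{10}\log(e+n/D)$. By (A.1), every $g\in\mathcal K$ has $\|g\|_2\le4B\tau$.

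Write $g(x)=\mathbb Eg+\langle v_g,x\rangle$. Suppose that $g_1,\dots,g_N\in\mathcal K$ have $\epsilon$-separated vectors $v_{g_i}$ and that $N\le N_0$. Then
$$\mathbb E\max_i|g_i(X)|\le2\tau+\sum_i\|g_i\|_2\sqrt\rho\le C.$$
The means $\mathbb Eg_i$ are bounded, so $\mathbb E\max_i|\langle v_{g_i},X\rangle|\le C$. Sudakov's minoration [22] and (C.1) give
$$c\,\epsilon\sqrt{\log N}\le\mathbb E\max_i|\langle v_{g_i},G\rangle|\le C\Gamma.$$
Thus $\log N\le C_1\Gamma^2/\epsilon^2$, where $C_1$ does not depend on $C_2$. If $C_2>10C_1$, this is less than $\log N_0$. So there is no separated family of size $N_0$, and the bound on $\log N$ holds for every separated family.

Take a maximal separated family of vectors $v_g$, and combine it with a grid of spacing $\epsilon$ for the mean. This gives a $2\epsilon$-net $\mathcal G$ of $\mathcal K$ with $\log|\mathcal G|\le C\Gamma^2/\epsilon^2$. By (A.3) with $r=0$,
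$$\mathbb E\min\{\theta^2,1\}\le C\Big(\epsilon^2+\frac{\Gamma^2}{\epsilon^2m}+\lambda\Big)\le C\epsilon^2.$$
The width bound follows from (A.4). $\square$

### Proof of Proposition 2

Put $\ell=2p$ and $b(x)=\mathbb E[\xi\mid X=x,T=1]$, so that $|b|\le\tau_1$. Let $P_n$ denote the observational average. There are at most $D^\ell$ sets $S$ with $|S|\le k\ell$. By Chebyshev's inequality and a union bound,
$$\big|P_n[T(\xi-b(X))X^S]\big|\le\gamma\quad\text{and}\quad\big|P_n[TX^S]-\mathbb E[TX^S]\big|\le\gamma$$
hold for all such $S$, except with probability $CD^\ell/(n\gamma^2)\le C/p$. On this event, $f=\mu$ with $b_i=b(x_i)$ satisfies (6).

Let $f$ be any solution of (6), and put $g=\mu-f$ and $A=P_n[Tg^\ell]$. The absolute values of the monomial coefficients of $g^j$ sum to at most $(\sqrt D\|g\|_2)^j$. Expanding $g^\ell$ and using A2 gives
$$A\ge\eta\|g\|_\ell^\ell-\gamma(\sqrt D\|g\|_2)^\ell\ge\tfrac\eta2\|g\|_\ell^\ell.$$

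Next, subtract the constraints (6) for $f$ and for $\mu$, and sum them against the coefficients of $g^{\ell-1}$. Hölder's inequality and the last display give
$$A\le2\tau_1A^{1-1/\ell}+2\gamma(\sqrt D\|g\|_2)^{\ell-1}\le2\tau_1A^{1-1/\ell}+\eta\|g\|_\ell^{\ell-1}\le(2\tau_1+2)A^{1-1/\ell}.$$
Hence $\|g\|_\ell\le C_3$, a constant that does not depend on $p$.

With $t=C_3e^8/\sqrt{c_0}$, Markov's inequality gives $\mathbb P(|g|>t)\le c_0e^{-16p}$. Proposition 1, (A.3) and (A.4) now give the stated bound.

It remains to compute $\hat g$. The class $\mathcal G$ is a union of at most $d^p$ spaces of fixed dimension. On each pair of spaces, $\hat U$ is constant on the faces of an arrangement of at most $2m_1$ hyperplanes. Project these faces onto the first space, and overlay the projections over all choices of the second. In fixed dimension this produces polynomially many cells, and $\max_{g'}\hat U(\cdot,g')$ is constant on each. It suffices to test one point per cell. $\square$

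## Appendix D. Auxiliary Lemmas

Let $E_j=\mathbb E[\,\cdot\mid X_{-j}]$ and $\Delta_j=\mathrm{Id}-E_j$. Set $\chi=1$ in case (I), and let $\kappa=1/(4\chi k^2)$. The $\sigma_j$ are independent uniform signs.

**Lemma 1.** *Assume A3. For every $g\in\mathcal F$ and every even convex function $\Psi$ with $\Psi(0)=0$,*
$$\mathbb E\,\Psi\Big(\kappa\sum_j\sigma_j\|\Delta_jg\|_1\Big)\le\mathbb E\,\Psi(g(X)).$$

*Proof.* Let $A$ be a subset of one colour class. In case (I), it may be any subset of $[d]$. For $j\in A$, the law of $X_j$ given $X_{-j}$ depends only on the covariates outside $A$. So the operators $E_j$, $j\in A$, commute.

A product of $k+1$ distinct $\Delta_j$ with $j\in A$ annihilates $\mathcal F$, because each spanning function omits one of these covariates. Hence
$$N_sg=\prod_{j\in A}(\mathrm{Id}-s\Delta_j)\,g$$
is a polynomial in $s$ of degree at most $k$. Its derivative at $s=0$ is $-\sum_{j\in A}\Delta_jg$. Each factor equals $(1-s)\mathrm{Id}+sE_j$, so Jensen's inequality gives $\mathbb E\Psi(N_sg)\le\mathbb E\Psi(g)$ for $s\in[0,1]$.

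Markov's polynomial inequality states that $|P'(0)|\le2k^2\max_{[0,1]}|P|$ when $\deg P\le k$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[0,1]$, of total variation at most $2k^2$, with $P'(0)=\int P\,d\nu$ for all such $P$. Since $\Psi$ is even and convex with $\Psi(0)=0$,
$$\mathbb E\,\Psi\Big(\frac1{2k^2}\sum_{j\in A}\Delta_jg\Big)\le\frac1{2k^2}\int\mathbb E\Psi(N_sg)\,d|\nu|(s)\le\mathbb E\Psi(g).$$

For fixed signs, split $[d]$ into $2\chi$ sets by colour and sign. Convexity then gives $\mathbb E_X\Psi(\kappa\sum_j\sigma_j\Delta_jg)\le\mathbb E\Psi(g)$.

Finally, average over the signs. The map $b\mapsto\mathbb E_\sigma\Psi(\kappa\sum_j\sigma_jb_j)$ is convex and depends only on $(|b_j|)_j$. Jensen's inequality, applied to the random vector $(|\Delta_jg(X)|)_j$, completes the proof. $\square$

**Lemma 2.** *Under A3 there is a constant $B\ge1$ such that, for all $g\in\mathcal F$ and $J\subset[d]$,*
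$$\text{(a)}\ \ \|g\|_2\le B\|g\|_1,\qquad\qquad\text{(b)}\ \ \operatorname{dist}(g,\mathcal F_J)^2\le B^2\sum_{j\notin J}\|\Delta_jg\|_1^2.$$

*Proof. Case (I).* Hypercontractivity for independent ensembles [23, Section 3] gives $\|g\|_4\le(CB_0)^k\|g\|_2$ on $\mathcal F$. Hölder's inequality then yields (a). The Efron–Stein inequality, applied conditionally on $X_J$, gives
$$\|g-\mathbb E[g\mid X_J]\|_2^2\le\sum_{j\notin J}\|\Delta_jg\|_2^2.$$
Since $\mathbb E[g\mid X_J]\in\mathcal F_J$ and $\Delta_jg\in\mathcal F$, (b) follows from (a).

*Case (M).* Regard $g$ as a multilinear polynomial, with partial derivatives $\partial_j$ and $\partial_S=\prod_{j\in S}\partial_j$. Then $\Delta_jg=(X_j-E_jX_j)\,\partial_jg$, so
$$\|\Delta_jg\|_2\le\|\partial_jg\|_2,\qquad\|\Delta_jg\|_1\ge2\beta\|\partial_jg\|_1.$$
The variance inequality in A3 gives
$$\|g\|_2^2\le(\mathbb Eg)^2+C_P\sum_j\|\partial_jg\|_2^2.$$
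Lemma 1 with $\Psi=|\cdot|$, together with Khintchine's inequality, gives
$$\|g\|_1^2\ge c\Big((\mathbb Eg)^2+\sum_j\|\partial_jg\|_1^2\Big).$$

Define $[g]^2=\sum_S(\mathbb E\partial_Sg)^2$, where the sum includes $S=\emptyset$. Note that $\sum_j[\partial_jg]^2=\sum_S|S|(\mathbb E\partial_Sg)^2$. Induction on the degree in the last two displays gives
$$\|g\|_2\le C[g]\le C'\|g\|_1,$$
which proves (a).

For (b), the map $f\mapsto(\mathbb E\partial_Sf)_{S\subset J,\,|S|\le k}$ on $\mathcal F_J$ is triangular with unit diagonal in the monomial basis. So there is $f\in\mathcal F_J$ with $\mathbb E\partial_Sf=\mathbb E\partial_Sg$ for all $S\subset J$. Since $\partial_Sf=0$ for $S\not\subset J$,
$$\|g-f\|_2^2\le C\sum_{S\not\subset J}(\mathbb E\partial_Sg)^2\le C\sum_{j\notin J}[\partial_jg]^2\le C\sum_{j\notin J}\|\partial_jg\|_1^2\le C\sum_{j\notin J}\|\Delta_jg\|_1^2.\qquad\square$$

**Lemma 3** (a form of the bound in [16]). *Let $b_1\ge\dots\ge b_d\ge0$, let $1\le p<d$, and put $s^2=\sum_{j>p}b_j^2$. Then*
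$$\mathbb P\Big(\sum_j\sigma_jb_j\ge\sqrt p\,s/6\Big)\ge e^{-8p}.$$

*Proof.* Suppose first that $b_p\ge s/\sqrt p$. With probability at least $2^{-p-1}$, the first $p$ signs are positive and the other terms have a nonnegative sum. The total is then at least $\sqrt p\,s$.

Otherwise $b_j^2<s^2/p$ for all $j>p$. Group these indices greedily into blocks whose sums of squares lie in $[s^2/(2p),\,3s^2/(2p))$, leaving a remainder whose sum of squares is below $s^2/(2p)$. The number of blocks is between $p/3$ and $2p$.

Each signed block sum $R$ is symmetric and satisfies $\mathbb ER^4\le3(\mathbb ER^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(R\ge s/(2\sqrt p))\ge1/24$. With probability at least $24^{-2p}/2\ge e^{-8p}$, this happens in every block and the terms outside the blocks have a nonnegative sum. The total is then at least $\sqrt p\,s/6$. $\square$
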